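\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathsf{Cost}}
\newcommand{\hcost}{\widehat{\mathsf{Cost}}}
\newcommand{\Off}{\mathsf{Off}}
\newcommand{\Fit}{\texttt{Fit}}
\newcommand{\List}{\texttt{ListModels}}
\newcommand{\hX}{\hat X}

\title{Stochastic Load Balancing from Makespan Feedback Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benad\`e, Das and Lavastida convert offline local search into stochastic bandit algorithms with polylogarithmic approximate regret. All of their applications have linear costs. We study a basic nonlinear problem. In each round, $n$ jobs with independent random sizes in $[0,1]$ are assigned to $m$ identical machines. The size distributions are unknown, and only the makespan is observed. Local search fails here: every fixed neighborhood of size at most $2^{\sqrt m}$ has locality gap $\Omega(\log m/\log\log m)$, a ratio that a random assignment already achieves. Nevertheless, we show that makespan feedback costs almost nothing in approximation. Any offline $\alpha$-approximation algorithm for known distributions yields a bandit algorithm with total expected cost at most $T(\alpha\,\opt+\epsilon\max\{1,\opt\})+n^{O(1)}$, for every fixed $\epsilon>0$ and every horizon $T$. When $\opt$ is at least a constant, this gives $(1+\epsilon)$-regret that is polynomial in $n$ and independent of $T$, and a constant factor in polynomial time. Independence is necessary: with correlated sizes, no algorithm with polynomial regret beats the random assignment by more than a constant factor.
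\end{abstract}

\section{Introduction}

In a combinatorial bandit problem, a learner repeatedly picks one of exponentially many solutions and sees only the cost it pays. A central goal is to carry the guarantees of offline approximation algorithms over to this setting. Conversions are known for linear costs~\cite{KKL}, for greedy algorithms~\cite{NGWSB}, and for algorithms that tolerate a noisy value oracle~\cite{NNZAQ}.

Benad\`e, Das and Lavastida~\cite{BDL} added local search to this list. A neighborhood has \emph{$(\beta,\gamma)$-improving moves} if every solution of cost above $\gamma\,\opt$ has a neighbor that is cheaper by a factor $\beta<1$. From such a neighborhood they obtain $\gamma$-regret $O(\log^3T)$, with applications to completion-time scheduling, matroid bases and clustering. As they observe, all three applications are linear bandits. They ask which other problems can be treated, and expect that some will need a more general method.

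The natural next problem in scheduling is \emph{stochastic load balancing}~\cite{KRT,GI}. Jobs with independent random sizes are assigned in advance to identical machines, and the cost is the expected makespan, that is, the expected maximum load. This cost is not determined by the mean sizes. It depends on events of probability $1/m$ on each machine, and the offline algorithms use the entire distribution of every job.

Bandit feedback appears to hide exactly this information. Every job must be run in every round, so no job can be timed alone. The learner is not told which machine finished last. Most seriously, it sees nothing below the makespan that it can currently achieve, yet a better assignment is distinguished by what its loads do below that level. This leads to our question.

\begin{quote}
\emph{Can a scheduler that sees only makespans do as well, after polynomially many rounds, as one that knows the distribution of every job?}
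\end{quote}

\subsection{Our Approach and Results}

The answer is yes, up to an arbitrarily small error. As in~\cite{BDL}, sizes are normalized to $[0,1]$. We make no parametric or smoothness assumption, and we use no idle time or dummy jobs.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Fix $\epsilon>0$ and an offline $\alpha$-approximation algorithm for stochastic load balancing. There is an algorithm that observes only makespans and whose total expected cost over any number $T$ of rounds is at most
\[
T\bigl(\alpha\,\opt+\epsilon\max\{1,\opt\}\bigr)+n^{O_{\alpha,\epsilon}(1)} .
\]
It runs in polynomial time apart from polynomially many calls to the offline algorithm.
\end{theorem}

Suppose $\opt$ is at least a constant. This holds, for example, if with constant probability some job has constant size. The theorem then bounds the $(\alpha+\epsilon)$-regret by a polynomial in $n$ with no dependence on $T$. Exhaustive offline search gives the factor $1+\epsilon$, and the algorithm of Kleinberg, Rabani and Tardos~\cite{KRT} gives a constant factor in polynomial time. We know of no earlier result with this feedback that improves on a random assignment after polynomially many rounds.

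Like local search, our algorithm improves a current assignment in phases. However, it \emph{learns} its neighborhood in each phase. It uses modifications of the current assignment as experiments, builds a list of candidate instances from them, and takes as neighbors the offline solutions of those instances.

Each experiment places a job on top of a set of other jobs, which we call a \emph{pad}. The pad lifts the job above the remaining machines, where it can be seen. But the pad also blurs the job, and the lower part of the pad's own distribution stays hidden. We recover enough information by a dichotomy.

\paragraph{Many Jobs Can Be Large:} Suppose that a sufficiently large constant number of jobs each exceed a small constant with inverse-polynomial probability. They form a bounded pad whose exponential moments come almost entirely from its visible part. This determines $O(\log n)$ exponential moments of every job to high accuracy. We prove that these moments suffice to predict the cost of every assignment.

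\paragraph{Few Jobs Can Be Large:} Otherwise we guess the distributions of the few large jobs. A pad of small jobs reveals the logarithmic moment generating function of each small job, but only to a small constant relative error. For sums of small jobs this weaker information is enough.

\paragraph{Two Barriers:} Two lower bounds show why a new method is needed. No fixed neighborhood of size at most $2^{\sqrt m}$ has improving moves with $\gamma=o(\log m/\log\log m)$, even for deterministic sizes in $\{0,1\}$ (Theorem~\ref{thm:local}). If sizes may be correlated, the same ratio is a barrier for every algorithm with polynomial regret (Theorem~\ref{thm:corr}). A uniformly random assignment attains this ratio without any feedback~\cite{Voc}.

\subsection{Additional Related Work}

\paragraph{Stochastic Load Balancing:} Kleinberg, Rabani and Tardos~\cite{KRT} obtained their constant factor using logarithmic moment generating functions as effective sizes. Our treatment of small jobs uses the same quantities, together with Cram\'er's change of measure~\cite{DZ}. Later work gave approximation schemes for exponential~\cite{GI} and Poisson~\cite{DKLN} sizes, and extensions to unrelated machines~\cite{GKNS} and other norms~\cite{IS}. All of these assume known distributions. Online learning with a makespan objective has been studied with divisible load and full information~\cite{EKMM}. The authors of~\cite{BDL} also have a brief announcement on parallel scheduling with bandit feedback~\cite{BDL25}.

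\paragraph{Offline-to-Online Conversions:} The closest black-box results for independent inputs are those of Agarwal, Ghuge and Nagarajan~\cite{AGN} and Hu and Ghuge~\cite{HG}. They use semi-bandit feedback, in which individual random variables are observed. Regret independent of $T$ against a slightly relaxed benchmark is a known phenomenon~\cite{LST}. The difficulty here is the polynomial dependence on $n$ and $m$.

\paragraph{Learning from Indirect Observations:} The product form of the distribution of a maximum is used to learn bid distributions in auctions~\cite{BMM,CDIZ}, where the winner's identity is observed. Linear programs analyzed by complex analysis appear in population recovery~\cite{MS}. Comparing distributions through their moments after Gaussian smoothing is also an established idea~\cite{WY}. Lower bounds for arbitrary fixed neighborhoods go back to work on the exact traveling salesman problem~\cite{WSB}.

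\subsection{Roadmap}

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:alg} presents and analyzes the algorithm. Section~\ref{sec:apps} derives the regret bounds and proves the two barriers. Section~\ref{sec:disc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

There are $n$ jobs and $m$ identical machines. We assume $2\le m\le n$, since the problem is otherwise trivial. The sizes $X_1,\dots,X_n\in[0,1]$ are independent, with unknown distributions and means $\mu_j$. For $A\subseteq[n]$ write
\[
L_A=\sum_{j\in A}X_j,\qquad F_A(t)=\Pr[L_A\le t],\qquad \pi_A(t)=\E(L_A-t)^+ ,
\]
and write $A+j$ for $A\cup\{j\}$. An assignment $\sigma:[n]\to[m]$ has cost $\cost(\sigma)=\E\max_i L_{\sigma^{-1}(i)}$. Let $\opt=\min_\sigma\cost(\sigma)$ and $\opt^+=\max\{1,\opt\}$. Note that $\sum_j\mu_j\le m\,\cost(\sigma)$ for every $\sigma$.

In round $t$ the learner chooses an assignment $\sigma_t$. Fresh sizes are drawn, and the learner observes only the makespan. Its \emph{$\gamma$-regret} is $\sum_{t\le T}\E\,\cost(\sigma_t)-\gamma T\,\opt$.

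A \emph{model} is an explicit list of finitely supported distributions for independent nonnegative sizes $\hX_1,\dots,\hX_n$. We write $\hcost$ for its cost function. The offline algorithm $\Off$ takes a model and returns an assignment whose $\hcost$ is at most $\alpha$ times the minimum.

\begin{definition}
A model is \emph{$\theta$-accurate at scale $B$} if, for every assignment $\tau$,
\[
\frac1{1+\theta}\le\frac{B+\hcost(\tau)}{B+\cost(\tau)}\le1+\theta .
\]
\end{definition}

We use two elementary facts. First, replacing the sizes $X_j$ by coupled sizes $X_j'$ changes the cost of any assignment by at most $\sum_j\E|X_j-X_j'|$. Second, let $\mathcal G_R$ be the set of distributions on $[0,1]$ whose values and probabilities are all multiples of $1/R$. Then $|\mathcal G_R|\le4^R$, and every $X\in[0,1]$ can be coupled to some $X'$ with distribution in $\mathcal G_R$ so that $\E|X-X'|\le2/R$. To see this, round the argument and then the value of the quantile function.

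We estimate means by Hoeffding's inequality~\cite{Hoe}, and distribution functions by the following bound.

\begin{theorem}[Massart~\cite{Mas}]\label{thm:dkw}
If $\hat G$ is the empirical distribution function of $k$ independent samples from $G$, then $\Pr[\sup_t|\hat G(t)-G(t)|>\zeta]\le2e^{-2k\zeta^2}$.
\end{theorem}

Running times count arithmetic on observed values at unit cost.

\section{Bandit Load Balancing from Offline Load Balancing}\label{sec:alg}

Algorithm~\ref{alg:main} maintains an assignment $\sigma$ and a bound $B\ge\max\{1,\cost(\sigma)\}$. Each phase calls \List{} (Algorithm~\ref{alg:list}), which returns polynomially many models, one of them accurate at scale $B$. The algorithm does not know which one. It therefore runs $\Off$ on all of them and tries out the results. Throughout,
\[
\theta=\frac{\epsilon}{42\alpha^2},\qquad \eta=\frac\theta{10}<\frac1{100}.
\]

\begin{algorithm}[t]
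\caption{Load Balancing with Learned Neighborhoods\label{alg:main}}
\DontPrintSemicolon
$\sigma\gets$ any assignment; $B\gets n$\;
\For{{\rm phase} $=1,\dots,\lceil\log_2n\rceil+1$}{
 $\mathcal N\gets\{\Off(\mathcal M):\mathcal M\in\List(\sigma,B)\}$\;
 Play each $\tau\in\mathcal N$ to get an estimate $e(\tau)$ of $\cost(\tau)$ with error at most $\theta$\;
 $\sigma\gets\arg\min_{\tau\in\mathcal N}e(\tau)$; $B\gets\max\{1,e(\sigma)+\theta\}$\;
}
Play $\sigma$ in all remaining rounds\;
\end{algorithm}

Inside \List{} we measure sizes in units of $B$. Thus sizes still lie in $[0,1]$, and $\cost(\sigma)\le1$. The subroutine uses the parameters
\[
s=\frac{\eta^2}{20},\quad K=\Bigl\lceil\frac{84}s\Bigr\rceil,\quad R=\Bigl\lceil\frac{2K}\eta\Bigr\rceil,\quad \Lambda=\frac1\eta\ln\frac n\eta,\quad \xi_1=\frac{\eta e^{-14\Lambda}}{9n},\quad
p=\begin{cases}\xi_1/n&m\ge3,\\ s/(4K+4)&m=2,\end{cases}
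\]
\[
\ell=\Bigl\lceil\frac2s\ln\frac{12m}p\Bigr\rceil,\qquad
Q=\begin{cases}e^{62\ell(K+2)}&m\ge3,\\ \exp(62\ell+2e^{62\ell})&m=2,\end{cases}\qquad
\xi_2=\Bigl(\frac\eta{nQe^{34\ell}}\Bigr)^4 .
\]
For fixed $\eta$, the numbers $s,K,R$ are constants, $\Lambda$ and $\ell$ are $O(\log n)$, and $1/\xi_1$ and $1/\xi_2$ are polynomial in $n$.

\List{} makes two kinds of measurements. The first kind puts all jobs on one machine, or all but job $j$ on one machine and $j$ on another. These two assignments let us estimate
\[
S=\sum_j\mu_j\qquad\text{and}\qquad \Delta_j=\E\bigl[L_{[n]}^2\bigr]-\E\bigl[\max\{X_j,L_{[n]\setminus\{j\}}\}^2\bigr].
\]
The second kind is the procedure $\Fit(j,\mathcal P,b,\xi)$, where $\mathcal P$ is a family of pads not containing $j$, and $b\le1$. For each $P\in\mathcal P$ it obtains estimates $\hat\pi_P$ and $\hat\pi_{P+j}$ with error at most $\xi$ on $[6,\infty)$, using Lemma~\ref{lem:measure} below. It returns a distribution for $\hX_j$ on the multiples of $\xi$ in $[0,b]$ that has the least mean subject to
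\begin{equation}\label{eq:lp}
\bigl|\E\,\hat\pi_P(t-\hX_j)-\hat\pi_{P+j}(t)\bigr|\le4\xi
\qquad\text{for all }P\in\mathcal P\text{ and }t\in(7+\xi\mathbb Z)\cap[7,n+7].
\end{equation}
This is a linear program. A model is discarded if one of its programs is infeasible or if its definition divides by zero.

\begin{algorithm}[t]
\caption{$\List(\sigma,B)$, in units of $B$\label{alg:list}}
\DontPrintSemicolon
Output the \emph{zero model}, in which every size is $0$\;
Obtain estimates $\hat S,\hat\Delta_1,\dots,\hat\Delta_n$ with error at most $\eta^2/(4n)$\;
\For{{\rm every $J\subseteq[n]$ with $|J|\le K$, and every choice of distributions in $\mathcal G_R$ for $J$}}{
 Output a \emph{mean model}: each $j\notin J$ has the fixed size $\hat\Delta_j/(2\hat S)$, clipped to $[0,1]$\;
 If $m\ge3$, output a \emph{small-job model}: each $j\notin J$ has distribution $\Fit(j,\mathcal P_j,s,\xi_1)$, where $\mathcal P_j$ consists of all prefixes of $[n]\setminus(J+j)$\;
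}
\For{{\rm every $J\subseteq[n]$ with $|J|=K+1$ if $m\ge3$, or for $J=[n]$ if $m=2$}}{
 Output a \emph{large-job model}: each $j\in[n]$ has distribution $\Fit(j,\{J\setminus\{j\}\},1,\xi_2)$\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
Fix $\alpha\ge1$ and $\epsilon\in(0,1)$. There is $N=n^{O_{\alpha,\epsilon}(1)}$ such that, for all independent sizes in $[0,1]$ and all $T$, Algorithm~\ref{alg:main} satisfies
\[
\sum_{t=1}^T\E\,\cost(\sigma_t)\le T\bigl(\alpha\,\opt+\epsilon\,\opt^+\bigr)+N .
\]
Before it commits to its last assignment, it makes at most $N$ calls to $\Off$, each on an input of size at most $N$, and performs at most $N$ other operations. For $m\ge3$ one can take $N=(n/\eta)^{O(\eta^{-5})}$.
\end{theorem}

\subsection{Analysis}

The key step is the following lemma. We prove it in Section~\ref{sec:listproof}, after analyzing the three kinds of models.

\begin{lemma}\label{lem:list}
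Suppose that $B\ge\max\{1,\cost(\sigma)\}$ and that all estimates made by $\List(\sigma,B)$ are within their stated errors. Then one of its models is $\theta$-accurate at scale $B$.
\end{lemma}

Until the end of Section~\ref{sec:listproof} we work in units of $B$, so that $\cost(\sigma)\le1$.

\subsubsection{Measuring Above the Other Machines}

\begin{lemma}\label{lem:measure}
Let $m\ge3$ and $A\subseteq[n]$, or let $m=2$ and $|A|\ge n-1$. In $\mathrm{poly}(n/\xi)\log(2/\delta)$ rounds we can compute $\hat\pi_A$ such that $\sup_{t\ge6}|\hat\pi_A(t)-\pi_A(t)|\le\xi$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
We have $\pi_A(t)=\int_t^n(1-F_A)$ for $t\le n$, and $\pi_A(t)=0$ beyond $n$. So it suffices to estimate $F_A$ within $\xi/n$ on $[6,\infty)$. If $m=2$, put $A$ on one machine. The other machine has load at most $1$, so on $[6,\infty)$ the makespan has distribution function $F_A$, and Theorem~\ref{thm:dkw} applies.

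Let $m\ge3$. Modify $\sigma$ by moving the jobs of machines $1$ and $2$ to machine $3$. The resulting assignment has cost at most $3$. For a set $C$ and a job $j\notin C$, consider two experiments. The first puts $C+j$ on machine $1$. The second puts $C$ on machine $1$ and $j$ on machine $2$. In both, all other jobs stay in place. Let $Z$ be their maximum load. By Markov's inequality, $\Pr[Z\le t]\ge1/2$ for $t\ge6$. For such $t$, the two makespans have distribution functions
\[
G_1(t)=F_{C+j}(t)\Pr[Z\le t],\qquad G_2(t)=F_C(t)\Pr[Z\le t].
\]
Estimate both within $\zeta=\xi/(4n^2)$. Put $\hat r=\min\{1,\hat G_1/\hat G_2\}$, with $\hat r=1$ where $\hat G_2=0$. Then $\hat r\hat G_2=\min\{\hat G_1,\hat G_2\}$ is within $\zeta$ of $\min\{G_1,G_2\}=G_1$. Hence $|\hat rG_2-G_1|\le2\zeta$, which gives $|\hat rF_C-F_{C+j}|\le4\zeta$.

Start from $\hat F_\emptyset=1$, add the jobs of $A$ one at a time, and set $\hat F_{C+j}=\hat r\hat F_C$. Since $0\le\hat r\le1$, the final error is at most $4n\zeta=\xi/n$.
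\end{proof}

From now until the end of Section~\ref{sec:listproof}, assume that all estimates are within their stated errors.

\begin{lemma}\label{lem:fit}
Suppose $\E(X_j-b)^+\le\xi$. Then $\Fit(j,\mathcal P,b,\xi)$ is feasible and $\E\hX_j\le\mu_j$. Moreover, for every $P\in\mathcal P$ and $t\ge7$, with $\hX_j$ independent of $L_P$,
\[
\bigl|\E(L_P+X_j-t)^+-\E(L_P+\hX_j-t)^+\bigr|\le7\xi .
\]
\end{lemma}

\begin{proof}
Let $X^\circ$ be $\min\{X_j,b\}$ rounded down to a multiple of $\xi$. Then $X^\circ\le X_j$ and $\E(X_j-X^\circ)\le2\xi$. The function $\pi_P$ is $1$-Lipschitz and $\pi_{P+j}(t)=\E\,\pi_P(t-X_j)$. So $X^\circ$ satisfies~\eqref{eq:lp}, which proves the first two claims.

At grid points, \eqref{eq:lp} bounds the displayed difference by $6\xi$. Both of its terms are nonincreasing and $1$-Lipschitz in $t$, so the difference is $1$-Lipschitz. It vanishes for $t\ge n$. The last claim follows.
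\end{proof}

\subsubsection{Analysis of the Large-Job Model}

We first show that $O(\ell)$ exponential moments control a function after smoothing at width $\ell^{-1/2}$. The loss is only $e^{O(\ell)}$, which is polynomial in $n$ for our choice of $\ell$.

\begin{lemma}\label{lem:smooth}
Let $\ell\ge1$ be an integer, and let $g$ be the normal density with mean $0$ and variance $1/\ell$. Let $U$ be integrable and supported on $[0,1]$, and let $H$ be the maximum of $|\int U(x)e^{kx}dx|$ over integers $k\in[\ell,31\ell]$. Then
\[
\|U*g\|_1\le5e^{-\ell/2}\|U\|_1+e^{34\ell}H .
\]
\end{lemma}

\begin{proof}
Fix a real $\omega$ with $|\omega|\le\ell$. Put $a=\ell-i\omega$ and $v=e^{x-1}\in[1/e,1]$. The binomial series gives
\[
v^{i\omega}=v^\ell\sum_{r\ge0}c_r(1-v)^r,\qquad c_r=\frac{a(a+1)\cdots(a+r-1)}{r!}.
\]
Since $|a|\le2\ell$, we have $\sum_r|c_r|(3/4)^r\le4^{2\ell}$, and so $|c_r|\le16^\ell(4/3)^r$. Also $\frac43(1-v)\le0.85$. The terms with $r>30\ell$ therefore sum in absolute value to at most $16^\ell\,0.85^{30\ell+1}/0.15\le6e^{-2\ell}$. The remaining terms form a linear combination of $v^\ell,\dots,v^{31\ell}$. The absolute values of its coefficients sum to at most $16^\ell\sum_{r\le30\ell}(8/3)^r\le e^{33\ell}$. Thus
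\[
\Bigl|\int U(x)e^{i\omega x}dx\Bigr|\le6e^{-2\ell}\|U\|_1+e^{33\ell}H\qquad(|\omega|\le\ell).
\]
For $|\omega|>\ell$ we use the bound $\|U\|_1$, together with $\int_\ell^\infty e^{-\omega^2/(2\ell)}d\omega\le e^{-\ell/2}$. Fourier inversion now gives
\[
\|U*g\|_\infty\le\frac{6\ell e^{-2\ell}+e^{-\ell/2}}\pi\|U\|_1+\frac\ell\pi e^{33\ell}H\le e^{-\ell/2}\|U\|_1+\frac13e^{34\ell}H .
\]
Integrate this bound over $[-1,2]$. Outside that interval, the integral of $|U*g|$ is at most $\|U\|_1\int_{|z|>1}g\le2e^{-\ell/2}\|U\|_1$.
\end{proof}

\begin{lemma}\label{lem:large}
Let $J$ be a set used for a large-job model. Suppose $J$ contains $K+1$ disjoint subsets, each with load above $s$ with probability at least $p$. Then this model satisfies $|\hcost(\tau)-\cost(\tau)|\le3\eta$ for all $\tau$.
\end{lemma}

\begin{proof}
Fix a job $j$. Let $P=J\setminus\{j\}$ and $U_j(x)=\Pr[X_j>x]-\Pr[\hX_j>x]$. For every differentiable Lipschitz function $h$ on $[0,1]$,
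\begin{equation}\label{eq:parts}
\E h(X_j)-\E h(\hX_j)=\int h'(x)U_j(x)\,dx .
\end{equation}
Also $\|U_j\|_1\le\E X_j+\E\hX_j\le2\mu_j$ by Lemma~\ref{lem:fit}.

Fix an integer $k\in[\ell,31\ell]$. The pad $P$ contains at least $K$ of the given subsets, and $p\ge e^{-ks/2}$ by the choice of $\ell$. Hence
\begin{equation}\label{eq:padbig}
\E e^{kL_P}\ge(pe^{ks})^K\ge e^{ksK/2}\ge e^{42k}.
\end{equation}
We also have $\E e^{2k(L_P+1)}\le Q$. For $m\ge3$ this holds because $L_P\le K+1$. For $m=2$ it follows from $\E e^{\lambda X_i}\le\exp(\mu_ie^\lambda)$ and $\sum_i\mu_i\le2$.

Let $D(t)=\E(L_P+X_j-t)^+-\E(L_P+\hX_j-t)^+$. By Lemma~\ref{lem:fit} and the inequality $z^+\le e^{2kz}$, for $t\ge7$ we have
\[
|D(t)|\le\min\{7\xi_2,\,Qe^{-2kt}\}\le(7\xi_2)^{1/4}Qe^{-3kt/2}.
\]
Therefore $\int_7^\infty k^2e^{kt}|D(t)|\,dt\le Q\xi_2^{1/4}$. Now split the exponential as
\[
e^{kz}=r(z)+\int_7^\infty k^2e^{kt}(z-t)^+dt .
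\]
Here $r(z)=e^{kz}$ for $z\le7$, and $r$ follows its tangent line after $7$. So $r$ is $ke^{7k}$-Lipschitz. Take expectations at $z=L_P+X_j$ and at $z=L_P+\hX_j$, and subtract. By independence and~\eqref{eq:parts},
\[
\E e^{kL_P}\cdot k\Bigl|\int U_j(x)e^{kx}dx\Bigr|\le ke^{7k}\|U_j\|_1+Q\xi_2^{1/4}.
\]
By~\eqref{eq:padbig}, the quantity $H$ of Lemma~\ref{lem:smooth} is at most $e^{-35\ell}\|U_j\|_1+Q\xi_2^{1/4}$. That lemma and the choice of $\xi_2$ give $\|U_j*g\|_1\le12e^{-\ell/2}\mu_j+\eta/n$. Since $\sum_j\mu_j\le m$ and $\ell\ge40\eta^{-2}\ln(12m)$, we obtain
\begin{equation}\label{eq:sumU}
\sum_j\|U_j*g\|_1\le2\eta .
\end{equation}

Fix $\tau$, and add an independent variable $N_i$ with density $g$ to the load of each machine $i$. In either instance, this raises the expected makespan by an amount between $0$ and $\E\max_iN_i\le\sqrt{2\ln m/\ell}\le\eta$. Now replace $X_j$ by $\hX_j$, one job at a time. Condition on everything except job $j$ and $N_{\tau(j)}$. The noisy makespan is then a $1$-Lipschitz function of $X_j+N_{\tau(j)}$. The tail functions of $X_j+N_{\tau(j)}$ and $\hX_j+N_{\tau(j)}$ differ by $U_j*g$. So the replacement changes the expectation by at most $\|U_j*g\|_1$, and~\eqref{eq:sumU} completes the proof.
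\end{proof}

\subsubsection{Analysis of the Mean Model}

\begin{lemma}\label{lem:mean}
Suppose $|J|\le K$ and $\sum_{j\notin J}\E X_j^2\le\eta^2$. Then the zero model or one of the mean models satisfies $|\hcost(\tau)-\cost(\tau)|\le4\eta$ for all $\tau$.
\end{lemma}

\begin{proof}
If $S\le\eta$, the zero model suffices. Let $S>\eta$. The identity $(x+y)^2-\max\{x,y\}^2=2xy+\min\{x,y\}^2$ gives
\[
\Delta_j=2\mu_j(S-\mu_j)+\E\bigl[\min\{X_j,L_{[n]\setminus\{j\}}\}^2\bigr].
\]
Hence $|\Delta_j-2S\mu_j|\le2\E X_j^2$, and $\sum_{j\notin J}|\Delta_j/(2S)-\mu_j|\le\eta^2/S\le\eta$. Also $0\le\Delta_j\le3S$ and $\hat S\ge\eta/2$. So the estimation errors move each ratio $\Delta_j/(2S)$ by at most $\eta/n$. The sizes assigned outside $J$ thus differ from the true means by at most $2\eta$ in total.

Replacing $X_j$ by $\mu_j$ for all $j\notin J$ changes the cost of $\tau$ by at most
\[
\E\max_i\Bigl|\sum_{j\in\tau^{-1}(i)\setminus J}(X_j-\mu_j)\Bigr|\le\Bigl(\sum_{j\notin J}\operatorname{Var}X_j\Bigr)^{1/2}\le\eta .
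\]
Finally, some choice in $\mathcal G_R$ for the jobs of $J$ changes every cost by at most $2K/R\le\eta$.
\end{proof}

\subsubsection{Analysis of the Small-Job Model}

For a bounded random variable $Y$, write $\psi_Y(\lambda)=\ln\E e^{\lambda Y}$. For sums of small variables, an approximate comparison of these functions yields a comparison of tails.

\begin{lemma}\label{lem:tilt}
Let $Y$ be a sum of independent variables in $[0,s]$. Let $\hat Y$ be bounded, and suppose $\psi_{\hat Y}\le(1+\eta)\psi_Y+\eta$ on $[1/\eta,\Lambda]$. Put $W=(1+6\eta)Y+6\eta$. Then for every real $t$,
\[
\E(\hat Y-t)^+\le\E(W-t)^++e^{-\eta\Lambda}.
\]
\end{lemma}

\begin{proof}
Write $\psi=\psi_Y$. Tilt the distribution by the density $e^{\lambda Y-\psi(\lambda)}$. The summands remain independent and in $[0,s]$. So under the tilt, $Y$ has mean $a=\psi'(\lambda)$ and variance $\psi''(\lambda)\le sa\le\eta^2a$. Put
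\[
d=\eta(1+a),\qquad I=\lambda a-\psi(\lambda)\ge0,\qquad t_\lambda=a+2d .
\]
The value $t_\lambda$ is continuous and nondecreasing in $\lambda$.

Let $\lambda\in[1/\eta,\Lambda]$. Since $\psi(\lambda)\le\lambda a$, the hypothesis gives $\psi_{\hat Y}(\lambda)\le\psi(\lambda)+\lambda d$. Using $z^+\le e^{\lambda z}/\lambda$, we get
\begin{equation}\label{eq:upper}
\E(\hat Y-t_\lambda)^+\le\eta\,e^{-I-\lambda d}.
\end{equation}
By Chebyshev's inequality, $|Y-a|\le d$ has tilted probability at least $3/4$. Undoing the tilt gives $\Pr[Y\ge a-d]\ge\frac34e^{-I-\lambda d}$. On this event,
\[
1+W\ge(1+6\eta)(1-\eta)(1+a)\ge(1+4\eta)(1+a)\ge1+t_\lambda+2\eta .
\]
So $\E(W-t_\lambda)^+$ is at least the right side of~\eqref{eq:upper}. This proves the claim for $t\in[t_{1/\eta},t_\Lambda]$.

For $t>t_\Lambda$, inequality~\eqref{eq:upper} at $\lambda=\Lambda$ gives $\E(\hat Y-t)^+\le e^{-\eta\Lambda}$.

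For $t<t_{1/\eta}$, it gives $\E(\hat Y-t)^+\le t_{1/\eta}+\eta-t$. From $\psi''\le\eta^2\psi'$ we get $\psi'(1/\eta)\le e^\eta\,\E Y$. Thus $1+t_{1/\eta}+\eta\le(1+3\eta)e^\eta(1+\E Y)\le1+\E W$. It follows that $\E(\hat Y-t)^+\le\E W-t\le\E(W-t)^+$.
\end{proof}

\begin{lemma}\label{lem:small}
Let $m\ge3$ and $|J|\le K$. Suppose $\Pr[X_j>s]<p$ for all $j\notin J$, and $\sum_{j\notin J}\E\min\{X_j,s\}>10$. Then one of the small-job models is $10\eta$-accurate at scale $1$.
\end{lemma}

\begin{proof}
For $j\notin J$ let $X_j'=\min\{X_j,s\}$, and let $L'_P$ denote the corresponding loads. Then $\sum_{j\notin J}\E(X_j-X_j')\le np=\xi_1$. Lemma~\ref{lem:fit} therefore applies, and for all $j\notin J$, $P\in\mathcal P_j$ and $t\ge7$,
\begin{equation}\label{eq:trunc}
\bigl|\E(L'_P+X'_j-t)^+-\E(L'_P+\hX_j-t)^+\bigr|\le8\xi_1 .
\end{equation}

Fix $j\notin J$ and $\lambda\in[1/\eta,\Lambda]$. Tilting by $\lambda$ can only increase the mean of a truncated job, and that mean stays at most $s$. So for some prefix $P\in\mathcal P_j$, the tilted mean of $L'_P$ lies in $[9,10]$. Its tilted variance is at most $10s$. Hence $L_P'\in[8,11]$ with tilted probability at least $1-10s$.

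Let $\chi:\mathbb R\to[0,1]$ be twice continuously differentiable, equal to $1$ on $[8,12]$ and to $0$ outside $[7,13]$, with $|\chi'|\le2$ and $|\chi''|\le6$. The transition $6u^5-15u^4+10u^3$ on $[0,1]$ gives such a function. Put $\phi(z)=e^{\lambda z}\chi(z)$. Then $\phi(z)=\int_7^{13}\phi''(t)(z-t)^+dt$, and $\int|\phi''|\le e^{14\lambda}$ because $\lambda\ge100$. By~\eqref{eq:trunc},
\[
\bigl|\E\phi(L'_P+X'_j)-\E\phi(L'_P+\hX_j)\bigr|\le8\xi_1e^{14\lambda}.
\]
Let $w(x)$ be the tilted expectation of $\chi(L'_P+x)$, so that $\E\phi(L'_P+x)=\E[e^{\lambda L'_P}]\,e^{\lambda x}w(x)$. The first factor is at least $1$. So the function $f(x)=e^{\lambda x}w(x)-w(0)$ satisfies $|\E f(X_j')-\E f(\hX_j)|\le8\xi_1e^{14\lambda}$.

On $[0,1]$ we have $1-10s\le w\le1$ and $|w'|\le20s$. Therefore
\[
|f(x)-(e^{\lambda x}-1)|\le10s(e^{\lambda x}-1)+20sx\le11s(e^{\lambda x}-1).
\]
Write $q=\E e^{\lambda X'_j}-1$ and $\hat q=\E e^{\lambda\hX_j}-1$. We conclude that $(1-11s)\hat q\le(1+11s)q+8\xi_1e^{14\lambda}$, and so $\hat q\le(1+\eta)q+\eta/n$. By Bernoulli's inequality,
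\[
\psi_{\hX_j}(\lambda)\le(1+\eta)\psi_{X'_j}(\lambda)+\eta/n .
\]
The same argument gives this inequality with $\hX_j$ and $X_j'$ exchanged.

Fix $\tau$. On each machine, sum these inequalities over the jobs outside $J$. Their truncated load $Y_i$ and their fitted load $\hat Y_i$ then satisfy the hypotheses of Lemma~\ref{lem:tilt} in both orders. Let $c'$ and $\tilde c$ be the expected makespans with the loads $Y_i$ and $\hat Y_i$, respectively, keeping the true sizes on $J$.

With everything else fixed, the makespan has the form $z+(\hat Y_i-t)^+$. So replacing $\hat Y_i$ by $(1+6\eta)Y_i+6\eta$ lowers its expectation by at most $e^{-\eta\Lambda}=\eta/n$. Doing this for every machine, and then arguing symmetrically, gives
\[
1+\tilde c\le(1+6\eta)(1+c')+\eta,\qquad 1+c'\le(1+6\eta)(1+\tilde c)+\eta .
\]
Finally, $|\cost(\tau)-c'|\le\xi_1\le\eta$. One choice in $\mathcal G_R$ for the jobs of $J$ gives $|\hcost(\tau)-\tilde c|\le\eta$ for all $\tau$. Together these bounds give $10\eta$-accuracy.
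\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:list}}\label{sec:listproof}

\begin{proof}
An additive error of at most $4\eta$ implies $\theta$-accuracy at scale $1$. So it suffices to show that one of Lemmas~\ref{lem:large}, \ref{lem:mean} and~\ref{lem:small} applies. Let $p_j=\Pr[X_j>s]$, and note that $\E X_j^2\le s\,\E\min\{X_j,s\}+p_j$.

\emph{Case 1: $m\ge3$.} If $K+1$ jobs have $p_j\ge p$, apply Lemma~\ref{lem:large} to them, with singleton subsets. Otherwise $J=\{j:p_j\ge p\}$ has at most $K$ elements. If $\sum_{j\notin J}\E\min\{X_j,s\}>10$, apply Lemma~\ref{lem:small}. If not, then $\sum_{j\notin J}\E X_j^2\le10s+\xi_1\le\eta^2$, and Lemma~\ref{lem:mean} applies.

\emph{Case 2: $m=2$.} Let $J$ consist of the $\min\{K,n\}$ jobs with the largest $p_j$. If $\sum_{j\notin J}p_j\le s$, then $\sum_{j\notin J}\E X_j^2\le3s\le\eta^2$ because $S\le2$. So Lemma~\ref{lem:mean} applies.

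Otherwise there are $K+1$ disjoint sets of jobs, each with $\sum p_j\ge2p$. Indeed, if some job outside $J$ has $p_j\ge2p$, we take that job and the jobs of $J$ as singletons. If not, we group the jobs outside $J$ greedily into sets with $\sum p_j\in[2p,4p)$, and use $s=4p(K+1)$. Each of these sets has load above $s$ with probability at least $1-e^{-2p}\ge p$. Now Lemma~\ref{lem:large} applies to the set $[n]$.
\end{proof}

\subsubsection{Bounding the Number of Phases}

We return to the original units. Call a run \emph{good} if every estimate is within its stated error.

\begin{lemma}\label{lem:phases}
As long as all estimates are within their stated errors, $\cost(\sigma)\le B$ holds at the start of each phase. In a good run, the last assignment has cost at most $\alpha\,\opt+\frac\epsilon2\opt^+$.
\end{lemma}

\begin{proof}
The invariant holds initially, and the update of $B$ preserves it. Let $\tau$ be the output of $\Off$ on the accurate model of Lemma~\ref{lem:list}. Since $\opt\le B$, we have $\hcost(\tau)\le\alpha(\opt+2\theta B)$. Hence
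\[
\cost(\tau)\le(1+\theta)\hcost(\tau)+\theta B\le\alpha\,\opt+5\alpha\theta B .
\]
The assignment $\sigma'$ chosen in this phase therefore satisfies
\begin{equation}\label{eq:step}
\cost(\sigma')\le e(\sigma')+\theta\le\cost(\tau)+2\theta\le\alpha\,\opt+7\alpha\theta B .
\end{equation}
In particular, the next value of $B$ is at most $\alpha\,\opt^++B/2$. After $\lceil\log_2n\rceil$ phases, $B\le2\alpha\,\opt^++1\le3\alpha\,\opt^+$. Apply~\eqref{eq:step} to the last phase, and use $21\alpha^2\theta=\epsilon/2$.
\end{proof}

\subsubsection{Final Regret Analysis}

Each phase produces at most $n^{O(K)}4^{RK}$ models. All estimation errors are inverse polynomial in $n$, and the estimates can be rounded to short rationals within these errors. Each linear program therefore has polynomial size. Choose the confidence of each estimate so that, by a union bound, the run is good with probability at least $1-\epsilon/(2n)$. Lemma~\ref{lem:measure} applies up to the first failed estimate, by the invariant in Lemma~\ref{lem:phases}.

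In every run, the number $N_0$ of rounds before the algorithm commits is $n^{O_\eta(1)}$, and so is the computation outside $\Off$. For $m\ge3$ we have $RK=O(\eta^{-5})$ and $\ln(1/\xi_2)=O(\ell K)=O(\eta^{-5}\ln(n/\eta))$, which gives the explicit bound.

Every assignment costs at most $n$, so the first $N_0$ rounds cost at most $nN_0$. By Lemma~\ref{lem:phases}, each later round has expected cost at most
\[
\alpha\,\opt+\frac\epsilon2\opt^++\frac\epsilon{2n}\cdot n\le\alpha\,\opt+\epsilon\,\opt^+ .
\]
This proves Theorem~\ref{thm:main}. \qed

\section{Applications and Limits}\label{sec:apps}

\subsection{Regret Independent of the Horizon}

Kleinberg, Rabani and Tardos~\cite{KRT} give a polynomial-time constant-factor approximation for the expected makespan on identical machines, for arbitrary known independent size distributions. Let $\alpha_0$ denote their constant.

\begin{corollary}
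Fix $\epsilon,\rho\in(0,1)$, and consider independent sizes in $[0,1]$ with $\opt\ge\rho$. With makespan feedback alone, the following hold for all $T$.
\begin{enumerate}
\item[(a)] There is an algorithm with $(1+\epsilon)$-regret $n^{O(1)}$.
\item[(b)] There is a polynomial-time algorithm with $(\alpha_0+\epsilon)$-regret $n^{O(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\epsilon\rho$ in place of $\epsilon$, and note that $\rho\,\opt^+\le\opt$. For (a), let $\Off$ be exhaustive search. For (b), let it be the algorithm of~\cite{KRT}.
\end{proof}

The hypothesis holds whenever $\E\max_jX_j\ge\rho$ or $\sum_j\mu_j\ge\rho m$.

\subsection{Fixed Neighborhoods}

Both lower bounds use a standard estimate. Let $\kappa=\lfloor\ln m/(3\ln\ln m)\rfloor$.

\begin{lemma}\label{lem:balls}
Let $m$ be large. Throw $m$ balls independently into $m$ bins, according to any common distribution. With probability at least $1-2\exp(-m^{2/3}/2)$, some bin receives at least $\kappa$ balls.
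\end{lemma}

\begin{proof}
Throw a Poisson number of balls with mean $m$ instead. This number is at most $m$ with probability at least $1/2$, so the failure probability shrinks by at most a factor of $2$. Cut the bins into pieces of probability $1/(2m)$ and discard the remainders. At least $m$ pieces are left. Their counts are independent Poisson variables with mean $1/2$. Each reaches $\kappa$ with probability at least $\frac12(2\kappa)^{-\kappa}\ge\frac12m^{-1/3}$.
\end{proof}

As in~\cite{BDL}, a neighborhood map may be arbitrary, but it cannot depend on the unknown distributions.

\begin{theorem}\label{thm:local}
Let $m$ be large and $n=m^3$. Consider any neighborhood map in which each assignment has at most $2^{\sqrt m}$ neighbors. There are deterministic sizes in $\{0,1\}$ with $\opt=1$ for which some local optimum has cost at least $\kappa$. Hence the map does not admit $(\beta,\gamma)$-improving moves for any $\beta<1$ and $\gamma<\kappa$.
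\end{theorem}

\begin{proof}
Throw $m$ balls uniformly onto the jobs, and let the size of a job be its number of balls. With probability $1-o(1)$ the balls land on distinct jobs, and then $\opt=1$.

Let $\sigma_0$ put $m^2$ jobs on each machine, and let $r=\lceil\ln m\rceil$. The cost of $\sigma_0$ reaches $r$ with probability at most $m/r!=o(1)$. At most $(2^{\sqrt m}+1)^r$ assignments are within $r$ moves of $\sigma_0$. By Lemma~\ref{lem:balls} and a union bound, with probability $1-o(1)$ all of them cost at least $\kappa$.

Fix sizes with these three properties. Costs are integers, so any sequence of strictly improving moves from $\sigma_0$ stops within $r$ moves. It stops at a local optimum of cost at least $\kappa$.
\end{proof}

\subsection{Correlated Job Sizes}

For completion time, \cite{BDL} allows the sizes within a round to be correlated. For makespan this changes the answer.

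\begin{theorem}\label{thm:corr}
Fix an integer $k\ge1$. Let $m$ be a sufficiently large prime, $n=m^8$ and $T\le m^k/4$. For every algorithm there is a joint distribution of sizes in $[0,1]$ with $1/k\le\opt\le1$ on which its total expected cost is at least $T\kappa/(3k)$.
\end{theorem}

\begin{proof}
Color the jobs uniformly at random with the elements of $\mathbb F_m$, using each color exactly $m^7$ times. The coloring defines the following distribution. Draw a uniformly random monic polynomial $f$ of degree $k$ over $\mathbb F_m$. For each $a\in\mathbb F_m$, independently pick a uniformly random job of color $f(a)$ and add $1/k$ to its size. Each color is picked at most $k$ times. So sizes lie in $[0,1]$, and giving each color its own machine has makespan at most $1$. The average load is $1/k$.

Fix an assignment $\sigma$. Let $\nu_c$ be the distribution of $\sigma(j)$ for a uniformly random job $j$ of color $c$. Let $\nu$ be the average of the $\nu_c$, which does not depend on the coloring. We apply Hoeffding's inequality for sampling without replacement~\cite{Hoe} to each color and machine, with deviation $m^{-3}$. It gives $\max_c\|\nu_c-\nu\|_1\le m^{-2}$, except with probability $2m^2e^{-2m}$ over the coloring.

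The machines of the $m$ picks have joint distribution
\[
\E_f\bigotimes_{a\in\mathbb F_m}\bigl(\nu+(\nu_{f(a)}-\nu)\bigr).
\]
Expand this product. Any $k$ values of $f$ are independent and uniform, so every term with between $1$ and $k$ factors of the form $\nu_{f(a)}-\nu$ vanishes. Outside the exceptional event, the distribution is therefore within $\sum_{d>k}\binom md m^{-2d}\le m^{-k}$ of $\nu^{\otimes m}$ in total variation.

Consider a reference environment that answers $\sigma$ by throwing $m$ balls of size $1/k$ independently according to $\nu$. The algorithm's run in this environment is independent of the coloring. Couple it round by round with the true run. Averaged over the coloring, the first disagreement occurs in a given round with probability at most $m^{-k}+2m^2e^{-2m}\le2m^{-k}$. So the two runs agree with probability at least $1/2$.

By Lemma~\ref{lem:balls}, all $T$ reference makespans are at least $\kappa/k$ with probability at least $5/6$. The same then holds for the true run with probability at least $1/3$. Some coloring therefore gives the claimed cost.
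\end{proof}

Suppose an algorithm guarantees total cost at most $\gamma T\,\opt^++n^aT^{1-b}$ on all joint distributions, for constants $a,b>0$. Taking $k>8a/b$ and $T=\lfloor m^k/4\rfloor$ shows that $\gamma=\Omega(\log m/\log\log m)$. With independent sizes, Theorem~\ref{thm:main} achieves every $\gamma>1$ against the same benchmark.

\section{Discussion}\label{sec:disc}

Our error is $\epsilon\max\{1,\opt\}$, so it is additive when the optimum is much smaller than the bound on job sizes. We do not know whether a purely multiplicative guarantee with polynomial regret holds in that regime. The obstacle is Lemma~\ref{lem:measure}. It needs a job that runs alone to finish below the measuring range, and rare, very large sizes violate this.

The exponent in Theorem~\ref{thm:main} is large, and we have not tried to optimize it. It is open whether $f(\epsilon)\,\mathrm{poly}(n)$ rounds suffice. The theorem also inherits the running time of the offline algorithm, so the factor $1+\epsilon$ is here a statement about regret and not about computation.

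Finally, we used the fact that machines are identical in order to free two of them at constant cost. On unrelated machines this step fails, and the best ratio achievable from makespan feedback remains to be determined.

\end{document}
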